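# Anyone Can Ask Gauss: Simulating Approximate Differential Privacy with Gaussian Noise on Random Data from a Finite Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent privacy audits draw their power from the premise that the audited mechanism is a composition of Gaussian steps. We show that, on random data, this premise excludes very little. Let $M$ be any $(\varepsilon,\delta)$-differentially private algorithm on $n$ records from a finite domain $\mathcal X$, with $\varepsilon=O(1)$ and $\delta\le 1/(8n)$. We construct an algorithm that accesses its data only through sensitivity-one queries answered with Gaussian noise, and that satisfies $\mu$-Gaussian differential privacy by composition. On i.i.d. data from any unknown distribution, it reproduces the output law of $M$ within total variation $\beta+4n\delta$. It uses $O(\log n)$ rounds and
$$O\Big(\big(\sqrt{\log(n|\mathcal X|)}+\log(1/\beta)\big)/\mu\Big)$$
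times as many samples as $M$, for $\mu\le1$. For small constant $\beta$ and $|\mathcal X|\ge n$, this factor is optimal up to $O(\log n)$. We also show that the Gaussian-composition premise alone cannot justify treating the canaries of one run as independent. Our queries are not sums over records, and the construction is not computationally efficient.

## 1 Introduction

Differential privacy (DP) [12] limits what an algorithm reveals about any one record, and it leaves the design of the algorithm open. Private algorithms use many tools, among them noise addition, exponential weights, sampling and stability tests. Gaussian noise has a special place. It drives DP-SGD [1], and its compositions admit an exact one-parameter privacy analysis [11].

Privacy auditing tests an implementation against its claimed guarantee. Steinke, Nasr and Jagielski [23] showed that one run suffices for an audit if many canary records are included independently at random. Their analysis and its refinement in [20] use only the privacy definition.

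Agrawal, Wei, Singh, Magdon-Ismail and Zikas [2] obtain stronger empirical bounds by also using the structure of the mechanism. In DP-SGD, a canary's score accumulates small signals and fresh Gaussian noise, so they model the scores as independent Gaussians. They conjecture that this Gaussian behavior explains the accuracy of one-run auditing, and they propose extending the view to other composed mechanisms that obey a central limit theorem. This raises two questions:

> Which private algorithms can be written as compositions of Gaussian steps? And what may an auditor infer from that structure alone?

At first sight the class looks small. Gaussian compositions satisfy group privacy at every distance. An $(\varepsilon,\delta)$-DP algorithm can have disjoint outputs on datasets that differ in about $\log(1/\delta)/\varepsilon$ records. We show that on random data this difference costs a factor of roughly $\sqrt{\log|\mathcal X|}$ in sample size, whatever the task or output space.

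**Our contributions.**

*Gaussian noise is universal for private statistics on finite domains.* For constant $\varepsilon$ and $\delta\ll1/n$, every $(\varepsilon,\delta)$-DP algorithm on $n$ i.i.d. samples can be simulated to small constant error by a $\mu$-Gaussian composition. For $\mu\le1$, the simulator uses $O(n\sqrt{\log(n|\mathcal X|)}/\mu)$ samples (Theorem 1). It does not know the data distribution, and it is private on every input.

*A nearly matching lower bound.* For $|\mathcal X|\ge n$ and $\mu\le1$, some algorithms cannot be simulated with fewer than $\Omega(n\sqrt{\log|\mathcal X|}/(\mu\log n))$ samples by any $\mu$-Gaussian-DP mechanism (Theorem 2).

*Limits on what auditors can infer.* Suppose the input consists of $m$ uniform canary bits and $\delta\ll1/m$. Then no extra data is needed: every $(\varepsilon,\delta)$-DP mechanism is within small constant distance of an $O(\varepsilon)$-Gaussian composition. A composition with any fixed budget can imitate it with probability independent of $m$ (Theorem 3). So a test that is valid for all Gaussian compositions with a given budget, and detects independent Gaussian scores, cannot have level below $1/\mathrm{poly}(m)$.

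## 2 Preliminaries

### 2.1 Differential privacy and Gaussian differential privacy

Datasets are tuples over a finite domain $\mathcal X$ with $|\mathcal X|\ge2$, and $d(S,S')$ is their Hamming distance. Neighbors have distance one. Output spaces $\mathcal Y$ are standard Borel. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

A mechanism $M$ is $(\varepsilon,\delta)$-DP if, for all neighbors $S,S'$ and all events $E$,
$$\Pr[M(S)\in E]\le e^\varepsilon\Pr[M(S')\in E]+\delta.$$
It is $\mu$-Gaussian DP ($\mu$-GDP) if each neighboring pair of output laws is a common post-processing of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Datasets at distance $k$ then satisfy the same property with $k\mu$ [11]. In particular, the KL divergence between their output laws is at most $k^2\mu^2/2$.

### 2.2 Gaussian compositions

A real function of the dataset has *sensitivity* $\Delta$ if it changes by at most $\Delta$ between neighbors.

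**Definition 1 (Gaussian composition).** A *$\mu$-Gaussian composition* accesses its input $S$ only through finitely many answers
$$F_t(S)+\sigma_tZ_t,\qquad Z_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).$$
Each $F_t$ is a real function of sensitivity one, chosen from earlier answers and data-independent coins. The $\sigma_t$ are fixed in advance, and the total *cost* $\sum_t\sigma_t^{-2}$ is at most $\mu^2$. The output is any function of the answers and coins. A *round* is a batch of queries chosen together.

A $\mu$-Gaussian composition is $\mu$-GDP, even if all answers and coins are published [11].

## 3 Related Work

One-run auditing was put on a rigorous footing in [23] and extended to trade-off curves in [20, 25]. Keinan, Shenfeld and Ligett [15] characterize the efficacy of guessing-based audits of pure DP. The guarantee of [2] holds under its explicit model of independent Gaussian scores. Our results leave that guarantee intact and concern the proposed extension to general compositions.

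Steinke [22] asked how well private selection can be performed with Gaussian answers to low-sensitivity queries. Leeman and Manurangsi [17] obtained nearly optimal error for that task. We use the same access model to simulate arbitrary approximate-DP algorithms.

Several reductions relate privacy notions. Bun et al. [7] convert approximate-DP algorithms for statistical tasks into replicable ones, with a quadratic increase in sample size. Lin et al. [19] remove $\delta$ by post-processing, when $\log(1/\delta)$ is large compared with the output dimension. Bun, Nelson and Stemmer [8] remove $\delta$ in the local model. We know of no earlier generic conversion from approximate to concentrated DP in the central model with only logarithmic overhead. Our lower bound adapts the packing argument of Bun and Steinke [9].

Our construction borrows several known ideas:

- Poisson functional representation [18];
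- stability of subsampled private algorithms under deletions [13];
- inverse-sensitivity scores [3];
- gap queries with one nonzero coordinate [5];
- recovery of an item by extending a prefix [4].

Appendix D adapts the coordinatewise Lipschitz repair of [14], using the contraction argument of [10]. It is related to the fact that approximate DP resembles pure DP on product distributions [21].

## 4 Methodology

The construction has three steps. First, we run $M$ on a random subsample, and show that the likelihood of a typical output cannot fall quickly as the dataset changes. Second, we draw a public pool of candidate outputs and give each candidate a low-sensitivity score. The leading candidate has nearly the correct law. Third, we learn a random label attached to the leader, doubling the number of known bits in each round.

For $S\in\mathcal X^{nK}$, split $S$ into $n$ consecutive blocks of $K$ records. Let $\mathrm{Sub}(S)\in\mathcal X^n$ contain one independently and uniformly chosen record from each block. If $S\sim\mathcal D^{nK}$, then $\mathrm{Sub}(S)\sim\mathcal D^n$.

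**Theorem 1 (Universality).** Let $M:\mathcal X^n\to\mathcal Y$ be $(\varepsilon,\delta)$-DP with $n\delta\le1/8$. Let $\mu>0$ and $\beta\in(0,1/2]$, and let $K$ be an integer with
$$K\ge \frac{Ce^{\varepsilon}}{\mu}\Big(\sqrt{\log(n|\mathcal X|)}+\log(1/\beta)\Big).$$
There is a $\mu$-Gaussian composition $G$ on $\mathcal X^{nK}$, with at most $1+\lceil\log_2(n+2)\rceil$ rounds, such that for every $S$,
$$\mathrm{TV}\big(G(S),\,M(\mathrm{Sub}(S))\big)\le\beta+4n\delta.$$
Consequently, $\mathrm{TV}(G(\mathcal D^{nK}),M(\mathcal D^n))\le\beta+4n\delta$ for every distribution $\mathcal D$ on $\mathcal X$.

### 4.1 Stability of the output likelihood

Let $(P_S)$ be output laws indexed by datasets, with densities $w_S\le1$ relative to a finite measure $\nu$.

**Definition 2 (Stable family).** Let $D>0$ and $\Lambda\ge1$. The family is *$(D,\Lambda,\gamma)$-stable* if there are functions $0\le v_S\le w_S$ with $\int v_S\,d\nu\ge1-\gamma$ and the following property. For all $S,S',y$, writing $u=d(S,S')/D$,
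$$w_{S'}(y)\ge e^{-u}v_S(y)\quad\text{if }u\le1,\qquad\qquad w_{S'}(y)\ge e^{-\Lambda u}v_S(y)\quad\text{always}.\tag{1}$$

These inequalities hold for all $S'$ simultaneously, so $S'$ may be chosen after seeing $y$.

**Proposition 1 (Subsampling gives stability; proof in Appendix A).** Let $M:\mathcal X^n\to\mathcal Y$ be $(\varepsilon,\delta)$-DP, and let $\eta\in(0,1/4]$. Replace each record of $\mathrm{Sub}(S)$, independently with probability $\eta$, by a uniform element of $\mathcal X$. Let $P_S$ be the law of $M$ on the result. Then $(P_S)$ is $(D,\Lambda,\gamma)$-stable with
$$D=\frac{K}{8e^\varepsilon},\qquad\Lambda=\log\frac{|\mathcal X|}{\eta},\qquad\gamma=4n\delta,\qquad\nu(\mathcal Y)=|\mathcal X|^n.$$

Privacy of $M$ is used only to control the posterior of each single sampled record. Linearity of expectation then controls every set of changed records. This avoids a union bound over datasets, which is why $\delta$ need not depend on $\mathcal X$ or $\mathcal Y$.

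### 4.2 Sampling with Gaussian queries

**Definition 3 (Candidate score).** For $y\in\mathcal Y$ and $t\in(0,1]$, define
$$g_{y,t}(S)=\max_{S_0:\ v_{S_0}(y)\ge t}\left[\min\Big\{1,\log\frac{v_{S_0}(y)}t\Big\}-\frac{d(S,S_0)}D\right].$$
If no $S_0$ qualifies, the score is $-\infty$ for every $S$. Otherwise it has sensitivity $1/D$.

We use one subroutine.

**Lemma 1 (Decoding a clear winner; proof in Appendix B).** Let $(g_h)_{h\in\{0,1\}^r}$, with $r\ge1$, be real functions of sensitivity $1/D$. For $a>0$ and $b\in(0,1)$, there is a one-round procedure of cost
$$\frac{128\log(2^{r+1}/b)}{(aD)^2}$$
with the following guarantee. If some $g_h(S)$ exceeds all the others by at least $a$, it returns $h$ with probability at least $1-b$.

Set
$$J=\lceil30\log(4/\beta)\rceil,\qquad R=\Big\lceil\frac{3\Lambda+\log(16J/\beta)}{\log2}\Big\rceil,\qquad k_*=\Big\lceil\log_2\Big(2+\frac{\log\nu(\mathcal Y)}\Lambda\Big)\Big\rceil.$$
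Let $R_0=0$ and $R_k=2^kR$ for $k\ge1$.

> **Algorithm 1: Gaussian sampler for a stable family**
>
> 1. Without accessing $S$, draw $J$ independent *pools*. Each is a Poisson process on $\mathcal Y\times(0,1]$ with intensity $\nu\otimes dt$. Discard points of score $-\infty$. Give every remaining point an independent uniform label of $R_{k_*}$ bits.
> 2. For each pool, list its scores together with two zeros. Let $\Gamma(S)$ be the largest entry minus the second largest. Obtain $\Gamma(S)+\xi$, where $\xi$ is centered Gaussian with variance $1/(32\log(8J/\beta))$. Keep the first pool whose answer is at least $1/2$, or pool 1 if there is none.
> 3. Start with an empty prefix. For each stage $k=1,\dots,k_*$:
>    - For $h\in\{0,1\}^{R_k-R_{k-1}}$, let $g_h$ be the maximum of $-2^k$ and the scores of the points whose labels begin with the prefix followed by $h$.
>    - Apply Lemma 1 with $a=2^k/8$ and $b=\beta2^{-k-2}$, and append the result to the prefix.
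> 4. Output the $y$-coordinate of a point whose label equals the prefix, or a fixed value if there is none.

**Proposition 2 (Guarantee for Algorithm 1; proof in Appendix B).** Let $(P_S)$ be $(D,\Lambda,\gamma)$-stable with $\gamma\le1/2$, and let $\beta\in(0,1/2]$. For every $S$, the output law of Algorithm 1 is within total variation $\beta+\gamma$ of $P_S$. Step 2 costs $O(\log^2(1/\beta)/D^2)$, and stage $k$ costs $O(2^{-k}R/D^2)$. The total cost is
$$O\big((\Lambda+\log^2(1/\beta))/D^2\big).$$

Doubling the prefix doubles the leader's margin over the surviving points. Each further bit then costs four times less, while only twice as many bits are requested. The costs therefore form a geometric series, and the size of the output space does not enter the total.

**Proof of Theorem 1.** Apply Proposition 1 with $\eta=\beta/(2n)$. Some record is replaced with probability at most $\beta/2$, so $P_S$ is within $\beta/2$ of the law of $M(\mathrm{Sub}(S))$. Now apply Proposition 2 with error parameter $\beta/2$. The total error is at most $\beta+4n\delta$, and the cost is
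$$O\Big(e^{2\varepsilon}\,\frac{\log(2n|\mathcal X|/\beta)+\log^2(2/\beta)}{K^2}\Big),$$
which is at most $\mu^2$ when $C$ is large enough. Finally, $\log\nu(\mathcal Y)=n\log|\mathcal X|\le n\Lambda$, so $k_*\le\lceil\log_2(n+2)\rceil$. ∎

### 4.3 Optimality of the sample overhead

**Theorem 2 (Lower bound; proof in Appendix C).** For all sufficiently large $n$ and every finite $\mathcal X$ with $|\mathcal X|\ge n$, there is a $(1,1/(100n))$-DP mechanism $M$ on $\mathcal X^n$ with the following property. Let $\mu\in(0,1]$, and let $G$ be a $\mu$-GDP mechanism with $\mathrm{TV}(G(\mathcal D^N),M(\mathcal D^n))\le1/10$ for every $\mathcal D$. Then
$$N\ge\frac{c\,n\sqrt{\log|\mathcal X|}}{\mu\log n}.$$

In particular, the restriction to finite domains in Theorem 1 cannot be dropped.

## 5 Applications and Results

### 5.1 Removing $\delta$ from statistical algorithms

Consider any task whose acceptable outputs are determined by the data distribution, such as estimation, testing or learning. Theorem 1 transfers an approximate-DP solution to GDP, and loses at most $\beta+4n\delta$ in success probability. Proposition 1 also gives a transfer to pure DP, at a larger overhead.

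**Corollary 1.** Let $M$ and $\beta$ be as in Theorem 1, let $\varepsilon'>0$, and let $K\ge16e^\varepsilon\log(2n|\mathcal X|/\beta)/\varepsilon'$. There is an $(\varepsilon',0)$-DP mechanism on $\mathcal X^{nK}$ whose output law is within $\beta+4n\delta$ of that of $M(\mathrm{Sub}(S))$ for every $S$.

*Proof.* Apply Proposition 1 with $\eta=\beta/(2n)$, and set $\bar w_S=\max_{S_0}v_{S_0}e^{-\Lambda d(S,S_0)/D}$. By (1), $v_S\le\bar w_S\le w_S$. Between neighbors, $\bar w_S$ changes by a factor of at most $e^{\Lambda/D}$. Its normalization is therefore $(2\Lambda/D,0)$-DP, and $2\Lambda/D\le\varepsilon'$. The normalized density is at least $v_S$, so it is within $4n\delta$ of $P_S$. ∎

### 5.2 One-run auditing of Gaussian compositions

In a one-run audit, $S$ is uniform on $\{0,1\}^m$ and records which canaries are present. A *test* sees $S$ and the mechanism's output, such as a vector of canary scores, and then accepts or rejects. Write $\mathrm{rej}(M)$ for its rejection probability on $M$.

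**Theorem 3 (Simulation in the auditing experiment; proof in Appendix D).** Let $M:\{0,1\}^m\to\mathcal Y$ be $(\varepsilon,\delta)$-DP with $\varepsilon>0$, and let $S$ be uniform.

(a) For every $\beta\in(0,1/2]$, there is a $C\varepsilon\log(1/\beta)$-Gaussian composition $G$ with
$$\mathrm{TV}\big((S,G(S)),(S,M(S))\big)\le\beta+m\delta.$$

(b) For every $\mu>0$, there is a $\mu$-Gaussian composition $G$ such that every test satisfies
$$\mathrm{rej}(G)\ge e^{-C(1+\varepsilon^2/\mu^2)}\big(\mathrm{rej}(M)-\tfrac1{10}-m\delta\big).$$

**Corollary 2.** Let $m\ge2$. Suppose a test rejects every $\mu$-Gaussian composition with outputs in $\mathbb R^m$ with probability at most $\alpha$.

(i) If it has power at least $1/2$ against independent scores $Y_i\sim\mathcal N(\mu_1S_i,1)$, where $\mu_1>0$, then $\alpha\ge m^{-A}$. Here $A$ depends only on $\mu$ and $\mu_1$.

(ii) If it has power at least $1/2$ against independent scores $Y_i=2\mu S_i+\mathrm{Laplace}(1)$, then $\alpha\ge c$.

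*Proof.* By the Gaussian tail bound, the first mechanism is $(\varepsilon,1/(10m))$-DP with $\varepsilon=\mu_1^2/2+\mu_1\sqrt{2\log(10m)}$. The second is $(2\mu,0)$-DP. Apply Theorem 3(b). ∎

If the null hypothesis is instead independent Gaussian scores with separation $\mu<\mu_1$, a test of the mean achieves level $e^{-\Omega(m)}$. Part (i) shows that Gaussian composition does not support such confidence.

In part (ii), a Gaussian pair fitted by means and variances has standardized separation tending to $\sqrt2\,\mu$. An auditor whose confidence region shrinks to this pair therefore rejects $\mu$-GDP with probability tending to one. For large $m$, its false-alarm rate on some $\mu$-Gaussian composition is at least $c$, however small its fixed nominal level.

## 6 Discussion

For statistical problems on finite domains, Gaussian noise with adaptivity and post-processing is as expressive as approximate DP with constant $\varepsilon$ and $\delta\ll1/n$, up to a nearly sharp logarithmic factor in sample size. The Gaussian perspective of [2] thus reaches far beyond DP-SGD. For the same reason, it places few constraints on the joint behavior of many canaries. An audit that needs independence must obtain it from some further property, such as additivity over records.

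Our queries are not additive, so Section 5.2 makes no claim about DP-SGD itself. The constants are also too large to say anything numerical about audits at 95% confidence. The simulator uses the output probabilities of $M$ and maximizes over all datasets. It remains open which algorithms admit efficient Gaussian simulations, and whether the $\log n$ gap between Theorems 1 and 2 can be closed.

## Appendix A. Stability from Subsampling

**Proof of Proposition 1.** Let $\nu$ be the sum of the laws of $M(z)$ over $z\in\mathcal X^n$, and let $p_z\in[0,1]$ be their densities. Fix $S$. The input to $M$ has the product law $\pi=\prod_l\pi_l$, where
$$\pi_l(x)=(1-\eta)\frac{\#\{\text{records of block }l\text{ equal to }x\}}K+\frac\eta{|\mathcal X|}.$$
Write $w=w_S=\sum_z\pi(z)p_z$. Let $w^{l,x}$ be the output density conditional on $z_l=x$.

*Removing revealing pairs.* Averaging the DP inequality over $z\sim\pi$ gives, for every event $E$,
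$$\int_Ew^{l,x}\,d\nu\le e^\varepsilon\int_Ew\,d\nu+\delta.$$
Take $E_{l,x}=\{y:w^{l,x}(y)>2e^\varepsilon w(y)\}$. For this event the first term on the right is at most half of the left side. Hence $\int_{E_{l,x}}w^{l,x}\,d\nu\le2\delta$.

Call $(z,y)$ *retained* if $y\notin E_{l,z_l}$ for every $l$. Define
$$\tilde v(y)=\sum_{z:\,(z,y)\text{ retained}}\pi(z)p_z(y),\qquad v_S=\tilde v\cdot\mathbf 1\{\tilde v\ge w/2\}.$$
A union bound over $l$ gives
$$\int(w-\tilde v)\,d\nu\le\sum_l\sum_x\pi_l(x)\int_{E_{l,x}}w^{l,x}\,d\nu\le2n\delta.$$
Since $w-v_S\le2(w-\tilde v)$ pointwise, we obtain $\int v_S\,d\nu\ge1-4n\delta$.

*Posterior marginals.* Fix $y$ with $v_S(y)>0$, since otherwise (1) is trivial. Let $Q(z)=\pi(z)p_z(y)/v_S(y)$ on retained pairs, and let $Q(z)=0$ elsewhere. This is a probability distribution, and
$$Q(z_l=x)\le\frac{\pi_l(x)\,w^{l,x}(y)\,\mathbf 1\{y\notin E_{l,x}\}}{w(y)/2}\le4e^\varepsilon\pi_l(x).\tag{2}$$

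*Changing the dataset.* Let $S'$ have input law $\pi'$, and put $r_l=\min\{1,\pi'_l(z_l)/\pi_l(z_l)\}$. Keeping only the retained terms of $w_{S'}(y)$ gives
$$w_{S'}(y)\ge v_S(y)\,\mathbb E_Q\prod_lr_l.\tag{3}$$
By (2),
$$\sum_l\mathbb E_Q(1-r_l)\le4e^\varepsilon\sum_l\mathrm{TV}(\pi_l,\pi'_l)\le\frac{4e^\varepsilon d(S,S')}K=\frac u2.\tag{4}$$

We have $\prod_lr_l\ge1-\sum_l(1-r_l)$. So the expectation in (3) is at least $1-u/2$, which is at least $e^{-u}$ for $u\le1$. This proves the first inequality in (1).

Next, $r_l\ge\eta/|\mathcal X|=e^{-\Lambda}$, and $\Lambda\ge\log8$. Concavity of the logarithm on $[e^{-\Lambda},1]$ gives
$$\log r_l\ge-\frac{\Lambda(1-r_l)}{1-e^{-\Lambda}}\ge-2\Lambda(1-r_l).$$
By Jensen's inequality and (4), the expectation in (3) is at least $e^{-\Lambda u}$. This proves the second inequality. ∎

## Appendix B. Analysis of the Gaussian Sampler

**Proof of Lemma 1.** Let $V_h=(g_h-\max_{h'\ne h}g_{h'})_+$. On each dataset, at most one coordinate of $V$ is nonzero. Between neighbors, at most two coordinates therefore change, each by at most $2/D$. So $V$ changes by at most $4/D$ in $\ell_1$ norm.

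Let $H$ be a $2^r\times2^r$ Hadamard matrix, so its entries are $\pm1$ and $H^\top H=2^rI$. Each coordinate of $(D/4)HV$ has sensitivity one. Query all of them with noise level $\sigma$, and invert the linear map. This yields
$$V(S)+\mathcal N(0,\tau^2I),\qquad\tau=\frac{4\sigma}{D2^{r/2}},$$
at cost $2^r/\sigma^2=16/(D\tau)^2$. Return the index of the largest coordinate.

Under the hypothesis, the winner has $V_h(S)\ge a$ and all other coordinates vanish. An error requires some noise coordinate of magnitude at least $a/2$. This has probability at most $2^{r+1}e^{-a^2/(8\tau^2)}$. Choosing $\tau^{-2}=8a^{-2}\log(2^{r+1}/b)$ gives the claim. ∎

**Proof of Proposition 2.**

*Cost.* Order statistics of functions with sensitivity $1/D$ also have sensitivity $1/D$. So $\Gamma$ has sensitivity $2/D$, and Step 2 costs
$$128J\log(8J/\beta)/D^2=O(\log^2(1/\beta)/D^2).$$
Every $g_h$ has sensitivity $1/D$, whatever the pools and the current prefix are. By Lemma 1, stage $k$ costs
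$$O\Big(\frac{2^kR+k+\log(1/\beta)}{4^kD^2}\Big)=O(2^{-k}R/D^2).$$
The number of queries and all noise levels are fixed in advance. Summing over $k$ and using $R=O(\Lambda+\log(1/\beta))$ gives the total.

*Two facts about scores.* Fix $S$ for the rest of the proof. Let $\phi(x)=\min\{1,(\log x)_+\}$, with $\phi(0)=0$. Then
$$\phi(v_S(y)/t)\le g_{y,t}(S)_+\le\phi(w_S(y)/t).\tag{5}$$
For the lower bound, take $S_0=S$ in Definition 3 when $v_S(y)\ge t$. For the upper bound, suppose the score is positive. Its maximizer $S_0$ then has $u=d(S,S_0)/D<1$. By (1),
$$\log(w_S(y)/t)\ge\log(v_{S_0}(y)/t)-u\ge g_{y,t}(S),$$
and the score is also at most 1.

Now let $x\ge0$ and suppose $g_{y,t}(S)\ge-x$. The maximizer has $u\le1+x$, so (1) gives $t\le v_{S_0}(y)\le e^{\Lambda(1+x)}w_S(y)$. Integrating over $(y,t)$ shows that, in each pool,
$$\mathbb E\,\#\{\text{points of score at least }-x\}\le e^{\Lambda(1+x)}.\tag{6}$$

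*The leader has nearly the correct law.* Call a pool *good* if $\Gamma(S)>0$ and $\Gamma(S)+\xi\ge1/2$. A good pool has a unique point of highest score, its *leader*, and that score is positive.

The region $\{t\le w_S(y)\}$ has intensity one. With probability $e^{-2}\int v_S\,d\nu\ge e^{-2}/2$, it contains exactly one point and that point satisfies $t\le v_S(y)/e$. In this case $\Gamma(S)=1$ by (5). Since $\Pr[\xi\ge0]=1/2$, each pool is good with probability at least $e^{-2}/4>1/30$.

Let $X$ be the maximum of zero and all scores in a pool, and define
$$A(x)=\Pr[x>X,\ x-X+\xi\ge1/2].$$
This function is nondecreasing, and $A(0)=0$. The Mecke equation [16, Theorem 4.1] states that a Poisson process $\Pi$ of finite intensity $\lambda$ satisfies
$$\mathbb E\sum_{p\in\Pi}h(p,\Pi\setminus\{p\})=\int\mathbb E\,h(p,\Pi)\,\lambda(dp)$$
for every measurable $h\ge0$. Hence, on the event that the pool is good, the leader's $y$-coordinate has subprobability density
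$$f(y)=\int_0^1A\big(g_{y,t}(S)_+\big)\,dt.$$
Put $\kappa=\int_0^1A(\phi(1/s))\,ds$. By (5) and a change of variables, $\kappa v_S\le f\le\kappa w_S$. Thus $0<\int f\,d\nu\le\kappa$, and $f/\int f\,d\nu\ge v_S$. Conditional on the pool being good, the leader's $y$-coordinate is therefore within total variation $\gamma$ of $P_S$.

For the analysis, extend the pools and their noise variables to an infinite i.i.d. sequence. Let $Y^*$ be the leader's $y$-coordinate in the first good pool. Its law is within $\gamma$ of $P_S$. It remains to show that the algorithm outputs $Y^*$ with probability at least $1-\beta$.

*Choosing the pool.* With probability at least $1-\beta/4$, one of the first $J$ pools is good. With probability at least $1-\beta/4$, all $J$ noise variables satisfy $|\xi|\le1/4$. On these two events, Step 2 keeps the first good pool, and that pool has $\Gamma(S)\ge1/4$. The remaining failure events are taken within these two events.

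*Isolating the leader.* Labels are independent of the points and of the noise in Step 2. For $k\ge2$, consider the event that some other point in the kept pool has score at least $-2^k$ and shares the leader's first $R_{k-1}$ label bits. Summing (6) over the $J$ pools bounds its probability by
$$Je^{\Lambda(1+2^k)}2^{-R_{k-1}}\le J\big(e^{3\Lambda}2^{-R}\big)^{2^{k-1}}\le J\Big(\frac\beta{16J}\Big)^{2^{k-1}}.$$
These bounds sum to at most $\beta/8$. By the choice of $k_*$, the probability that another point shares the leader's entire label is at most $J\nu(\mathcal Y)2^{-R_{k_*}}\le\beta/8$.

*Recovering the label.* Suppose none of these collisions occurs. In stage 1, the leader's group wins by at least $\Gamma(S)\ge1/4$, which is the required margin. In stage $k\ge2$, suppose the current prefix is correct. The leader's group then has positive value, and every other group has value $-2^k$. So Lemma 1 applies in every stage. Each stage uses fresh noise, and the probability of a first decoding error is at most $\sum_k\beta2^{-k-2}\le\beta/4$.

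The failure probabilities add to at most $\beta$. ∎

## Appendix C. Proof of the Lower Bound

**Proof of Theorem 2.** Let $\delta=1/(100n)$. The mechanism $M$ adds independent Laplace noise of scale 2 to each nonzero histogram count. It outputs the set of elements whose noisy counts exceed $1+2\log(2/\delta)$. This stability-based histogram is $(1,\delta)$-DP [6, 24].

Let $k=\lfloor n/(16\log n)\rfloor$, and let $\mathcal D$ be uniform on $k$ elements. Each of their counts is at least $n/(2k)$, except with probability $e^{-n/(8k)}\le n^{-2}$. Each noise variable is at least $-n/(4k)$, except with probability at most $n^{-2}$. For large $n$, the remaining value $n/(4k)\ge4\log n$ exceeds the threshold. So $M$ outputs the support of $\mathcal D$ with probability at least $0.9$, and $G$ does so with probability at least $0.8$.

Fix $k-1$ support elements. Let the last element $x$ range over the remaining ones, of which there are at least $|\mathcal X|/2$. Call the resulting distribution $\mathcal D_x$. Samples from $\mathcal D_x^N$ and $\mathcal D_{x'}^N$ can be coupled to differ in $B\sim\mathrm{Binomial}(N,1/k)$ positions. Write $r=N/k$. Group privacy and joint convexity of KL divergence give
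$$\mathrm{KL}\big(G(\mathcal D_x^N)\,\|\,G(\mathcal D_{x'}^N)\big)\le\frac{\mu^2}2\,\mathbb EB^2\le\frac{\mu^2}2(r^2+r).$$
The output of $G$ identifies $x$ with probability at least $0.8$. By Fano's inequality,
$$\frac{\mu^2}2(r^2+r)\ge0.8\log(|\mathcal X|/2)-\log2.$$
Since $\mu\le1$ and $|\mathcal X|\ge n$ is large, this forces $r\ge1$. It follows that $r\ge c\sqrt{\log|\mathcal X|}/\mu$. Multiplying by $k$ completes the proof. ∎

## Appendix D. Missing Proofs for Section 5.2

**Lemma 2 (Removing $\delta$ on uniform bits).** For every $(\varepsilon,\delta)$-DP mechanism $M$ on $\{0,1\}^m$, there is a $(2\varepsilon,0)$-DP mechanism $M'$ with
$$2^{-m}\sum_s\mathrm{TV}(M(s),M'(s))\le m\delta.$$

*Proof.* Put $\lambda=e^\varepsilon$. For $(a,b)\in[0,\infty)^2$, let $T(a,b)$ clip both entries to the interval
$$\Big[\frac{a+b}{1+\lambda},\ \frac{\lambda(a+b)}{1+\lambda}\Big].$$
The map $T$ preserves the sum and commutes with positive scaling. It is also order preserving, because each output entry is a median of three nondecreasing functions of $(a,b)$. For two pairs $p,q$, write $p\vee q$ for their coordinatewise maximum. Summing over both entries,
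$$\sum(Tp-Tq)_+\le\sum\big(T(p\vee q)-Tq\big)=\sum(p-q)_+.\tag{7}$$

For $w:\{0,1\}^m\to[0,\infty)$, let $T_iw$ apply $T$ to every edge in direction $i$. Write $s^i$ for $s$ with bit $i$ flipped, and define
$$V_i(w)=\sum_s\big(w(s)-\lambda w(s^i)\big)_+.$$
Directly from the definition,
$$V_i(T_iw)=0,\qquad\|T_iw-w\|_1=\frac{2V_i(w)}{1+\lambda}\le V_i(w).$$
For $j\ne i$, take two parallel edges in direction $i$ that differ in bit $j$. Apply (7) with $p$ the values on one edge and $q$ equal to $\lambda$ times the values on the other. Summing over all such ordered pairs gives $V_j(T_iw)\le V_j(w)$. Therefore $w'=T_m\cdots T_1w$ satisfies
$$V_i(w')=0\ \text{ for all }i,\qquad\|w'-w\|_1\le\sum_iV_i(w).$$

Let $w_s(y)$ be the densities of $M(s)$ relative to a common measure $\nu$. Apply this repair to $s\mapsto w_s(y)$ for each $y$. Approximate DP gives $\int V_i\,d\nu\le2^m\delta$, so
$$2^{-m}\sum_s\int|w'_s-w_s|\,d\nu\le m\delta.$$

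Let $Z_s=\int w'_s\,d\nu$. These numbers average to one, and neighboring values differ by a factor of at most $\lambda$. So they are all positive, and the densities $w'_s/Z_s$ define a $(2\varepsilon,0)$-DP mechanism $M'$. Finally,
$$\mathrm{TV}(M(s),M'(s))\le\tfrac12|Z_s-1|+\tfrac12\int|w'_s-w_s|\,d\nu\le\int|w'_s-w_s|\,d\nu.\qquad∎$$

**Proof of Theorem 3.** Take $M'$ from Lemma 2, with densities $w_s$ relative to the sum of its output laws. Pure DP gives $w_{s'}\ge e^{-2\varepsilon d(s,s')}w_s$, after a modification on a null set. So the family is $(1/(2\varepsilon),1,0)$-stable, with $v_s=w_s$. Proposition 2 and Lemma 2 now prove (a).

For (b), let $G_0$ be Algorithm 1 for this family with $\beta=1/10$. Then $J$ and $R$ are absolute constants, and every test satisfies
$$\mathrm{rej}(G_0)\ge\mathrm{rej}(M)-\tfrac1{10}-m\delta.$$
The stages after stage $k_0$ cost $O(\varepsilon^22^{-k_0})$ in total, and they cost nothing if $k_0=k_*$. We can therefore choose $k_0\le k_*$, with $2^{k_0}=O(1+\varepsilon^2/\mu^2)$, so that this cost is at most $\mu^2$.

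Let $G$ skip Step 2 and the first $k_0$ stages. It guesses the pool index and the first $R_{k_0}$ prefix bits uniformly at random, and then continues as $G_0$ would. This is a $\mu$-Gaussian composition.

Couple $G$ and $G_0$ by giving them the same pools, labels and later noise. Conditional on $S$ and on the entire run of $G_0$, the guess matches the index and prefix chosen by $G_0$ with probability
$$p=J^{-1}2^{-R_{k_0}}\ge e^{-C(1+\varepsilon^2/\mu^2)}.$$
When it matches, the two outputs agree. Hence $\mathrm{rej}(G)\ge p\cdot\mathrm{rej}(G_0)$, which proves (b). ∎
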